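# Matching patient demand and patient supply over time: criticality and power tails in a fast, unobserved order book

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a limit order book in which both buyers and sellers can wait. Patient traders submit irrevocable unit orders on a bounded price grid, knowing the stationary law of the book but not its current state. Price-elastic impatient traders are present on both sides. We assume that the market can clear away from the ends of the grid, and that waiting costs are bounded with $u$-quantile asymptotic to a multiple of $u^\nu$ near zero, where $0\le\nu<2$. We prove that a stationary equilibrium exists. We then speed up arrivals by a factor $1/\kappa$, with tick size at most $\kappa$, and describe *every* stationary equilibrium as $\kappa\to0$. Both sides of the book become critical without any tuning of the arrival rates. The quotes converge to explicit limits, which equal the Walrasian price when patient traders are sufficiently numerous. Relative limit prices have a power tail with exponent $1/(2-\nu)$ at all distances $\kappa\ll h\ll1$. Over the corresponding range, execution times have tail exponent $1/2$ for every such $\nu$.

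## 1 Introduction

The distance between a new limit order and the best quote has a power tail over several decades. The measured exponent is about $1.5$ in London (Zovko and Farmer, 2002) and about $0.6$ in Paris (Bouchaud et al., 2002). Iyengar and Kumar (2006) proposed that this law is an equilibrium outcome of the trade-off between price and execution time. In their exchange, sellers respond to the long-run behavior of the book and buyers never wait.

Their derivation needs three restrictions. Only one side of the market queues, demand does not depend on price, and the traffic intensity is set equal to one. The last is the most serious, because nothing in the model pushes the market to that critical point. They leave the market with two patient sides as an open extension.

In this paper we keep their equilibrium concept and remove all three restrictions. Competition among traders makes a fast market critical by itself. Assumptions (A1)–(A3) below require elastic impatient flow on both sides, interior clearing prices, and bounded waiting costs whose $u$-quantile is asymptotic to $Au^\nu$ with $0\le\nu<2$. Under them our contributions are as follows.

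(a) We obtain an asymptotic formula for the execution time of orders deep in a two-sided book. The buy and sell flows may overlap, provided the overlap region stays away from criticality (Theorem 1).

(b) We prove that a stationary equilibrium exists on every grid (Theorem 2).

(c) Let the market speed $1/\kappa$ tend to infinity, with tick size at most $\kappa$. In every equilibrium the quotes converge to explicit limits. Both limits equal the Walrasian price exactly when patient supply is at least the impatient demand at that price (Theorem 3).

(d) In the same regime, put $\beta=1/(2-\nu)$. The sell side is empty with probability of order $\kappa^\beta$. For $\kappa\ll h\ll1$, the fraction of sell orders placed more than $h$ above the ask is of order $(\kappa/h)^\beta$, and we identify the leading constant in terms of the order flow. We also find the depth profile and the tail of the execution time (Theorem 4). The buy side is symmetric.

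For a given order flow, our book is the model of Stigler (1964) and Luckock (2003). Luckock found the marginal laws of the quotes. Kelly and Yudovina (2018) and Swart (2018) proved recurrence results, and both point out the lack of formulas for the number of resting orders. That is the obstacle to an equilibrium analysis, since payoffs depend on execution times. Kelly and Yudovina study high-frequency traders facing an exogenous investor flow. Peržina and Swart (2018) obtain the Walrasian price by adding non-strategic market makers at one particular rate.

Foucault et al. (2005) and Roşu (2009) solve waiting-cost games with an observed book and two patience levels. The former require limit orders to improve the quote, and the latter allows free repricing. Lillo (2007) derives a power tail from a single trader's problem, given an exogenous Brownian price and power-law horizons. We know of no earlier derivation of the power law in a two-sided equilibrium with endogenous execution times.

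Several of our tools are borrowed. The linear functionals of Lemma 1 and the stability criterion of Lemma 2 are grid versions of results of Swart (2018), which we reprove with the uniform bounds we need. The quadratic and exponential drift arguments follow Kingman (1962) and Hajek (1982). Recovering prices from waiting times is standard in priority auctions (Lui, 1985; Glazer and Hassin, 1986). Maglaras and Zeevi (2003) showed in another setting that economic incentives can produce heavy traffic. The exponent $1/2$ for waiting times is known for critical queues with exogenous priorities (Grinstein and Linsker, 2006).

## 2 Two-Sided Continuous Exchange

One commodity is traded at the prices $j\epsilon$, where $j\in\{0,\dots,N\}$ and $\epsilon=1/N$. The book holds $X_j$ sell orders and $\tilde X_j$ buy orders at tick $j$. The ask $a$ is the lowest tick with a sell order, or $N+1$ if there is none. The bid $b<a$ is the highest tick with a buy order, or $-1$ if there is none.

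Traders arrive in independent Poisson streams, and each trades one unit. Patient sellers arrive at rate $\lambda$ and patient buyers at rate $\tilde\lambda$. A patient seller who picks tick $j$ trades immediately at the bid if $j\le b$, and otherwise joins the book at $j$. Patient buyers are treated symmetrically. Resting orders have price-time priority and cannot be withdrawn. Impatient buyers take the ask at rate $\mu(a\epsilon)$ and impatient sellers take the bid at rate $\tilde\mu(b\epsilon)$, whenever these quotes exist.

Each patient seller has an independent private rank $u$, uniform on $(0,1)$. His utility is the price received minus $\kappa\delta(u)$ times his execution time. A patient buyer minimizes the price paid plus $\kappa\tilde\delta(u)$ times her execution time. Here $0<\kappa\le1$. Multiplying waiting costs by $\kappa$ is equivalent to multiplying all arrival rates by $1/\kappa$.

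We make the following assumptions throughout.

**(A1)** The functions $\mu,\tilde\mu$ are continuous and positive on $[0,1]$, with $\mu$ strictly decreasing and $\tilde\mu$ strictly increasing. We put $m=\min\{\mu(1),\tilde\mu(0)\}$.

**(A2)** The excess supply $Z(p)=\lambda+\tilde\mu(p)-\tilde\lambda-\mu(p)$ vanishes at a Walrasian price $p_W\in(0,1)$. Also $\mu(1)<\lambda$ and $\tilde\mu(0)<\tilde\lambda$.

**(A3)** The function $\delta$ is bounded, non-decreasing and right-continuous, and $\delta(u)\sim Au^\nu$ as $u\to0$, with $A>0$ and $0\le\nu<2$. The same holds for $\tilde\delta$ with constants $\tilde A,\tilde\nu$.

The law $F_\delta(x)=(x/\bar\delta)^\gamma$ of Iyengar and Kumar corresponds to $\nu=1/\gamma$. Identical traders correspond to $\nu=0$.

The reflection $j\mapsto N-j$ exchanges the two sides. A tilde denotes the buy-side counterpart of a sell-side quantity, and every statement has a mirror image. The positive constants $c,C$ may change from line to line. They depend only on $\lambda,\tilde\lambda,\mu,\tilde\mu,\delta,\tilde\delta$, and never on $N$, $\kappa$ or the strategies. We write $\asymp$ for equality up to such constants.

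### 2.1 Information Structure

A trader knows the primitives and his own rank, but does not see the book. A strategy assigns a possibly random tick to each rank. A pair of strategies, one for each side, induces a *flow*: rates $\lambda_j,\tilde\lambda_j$ of patient orders at tick $j$, with sums $\lambda,\tilde\lambda$. Define

$$D_j=\mu(j\epsilon)+\sum_{i\ge j}\tilde\lambda_i,\qquad \tilde D_j=\tilde\mu(j\epsilon)+\sum_{i\le j}\lambda_i .$$

The book is a Markov chain, with generator $\mathcal G$. It gains a sell order at each $j>b$ at rate $\lambda_j$, and loses one at $a\le N$ at rate $D_a$. The buy side is symmetric.

The empty book is accessible from every state. We call the flow *stable* if the empty book is positive recurrent. In the stationary book we then put

$$f_j=\mathbb P(a>j)>0,\qquad \tilde f_j=\mathbb P(b<j)>0 .$$

Submit one extra sell order at tick $j$ to the stationary book. Let $T(j)$ be its expected execution time and $R(j)=\epsilon\,\mathbb E\max\{b,j\}$ its expected price. Then

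$$R(j)-R(j-1)=\epsilon\tilde f_j. \tag{1}$$

For a buy order the corresponding quantities are $\tilde T(j)$ and $\tilde R(j)=\epsilon\,\mathbb E\min\{a,j\}$.

**Definition 1.** *A (stationary) equilibrium is a pair of strategies with a stable flow, under which almost every seller maximizes $R(j)-\kappa\delta(u)T(j)$ and almost every buyer minimizes $\tilde R(j)+\kappa\tilde\delta(u)\tilde T(j)$.*

### 2.2 Simple example

The limiting quotes in a fast market will be

$$p^*=\min\{p\ge p_W:\mu(p)\le\lambda\},\qquad \tilde p^*=\max\{p\le p_W:\tilde\mu(p)\le\tilde\lambda\}. \tag{2}$$

Both lie in $(0,1)$ by (A2). Both equal $p_W$ if $\lambda\ge\mu(p_W)$, and otherwise $\tilde p^*<p_W<p^*$.

Take $\mu(p)=2-p$, $\tilde\mu(p)=1+p$ and $\lambda=\tilde\lambda>1$, so that $p_W=1/2$. If $\lambda<3/2$, the limiting bid and ask are $\lambda-1$ and $2-\lambda$, and patient traders deal only with impatient ones. If $\lambda>3/2$, both quotes tend to $1/2$, and patient traders deal with each other at limiting rate $\lambda-3/2$. The book then cannot be split into two priority queues.

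The intuition for criticality is the same in both cases. If the sell side were empty for a fixed fraction of the time, a seller could obtain the price $1$ at a waiting cost of order $\kappa$. Sellers therefore raise their prices until that fraction nearly vanishes.

### 2.3 Execution times under a given flow

Fix a flow, and let $\underline j=\min\{j:\lambda_j>0\}$ and $\bar j=\max\{j:\tilde\lambda_j>0\}$. Starting from any $w_0>0$, define weights recursively by

$$v_j\tilde D_j=\sum_{i\le j}w_i\lambda_i,\qquad g_j=w_jD_j-v_j\tilde\lambda_j,\qquad w_{j+1}D_{j+1}=g_j\quad(j<N),$$

and rescale them so that $g_N=1$. The next proof shows that this is possible.

A *window* is a pair of ticks $(k,l)$ with $k\le\underline j$ and $l\ge\bar j$. We allow $k>l$. A book *fits* the window if $a\ge k$ and $b\le l$. The dynamics preserve this property, and the stationary book has it. Put

$$M=\sum_{i\le l}X_i+\sum_{i\ge k}\tilde X_i,\qquad B=\sum_i v_i\tilde X_i,\qquad H_l=\sum_{i\le l}w_iX_i-B,\qquad \phi_l=w_0D_0-\sum_{i\le l}w_i\lambda_i .$$

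Let $\tilde H_k,\tilde\phi_k$ be the mirror images, and let $\theta=\max\{\lambda/(\lambda+m),\tilde\lambda/(\tilde\lambda+m)\}<1$.

**Lemma 1.** *We have $c\le w_0\le\dots\le w_N\le1/m$ and $0\le v_j\le\theta w_j$. Moreover $v_j=0$ for $j<\underline j$, and $w_j=1/\mu(j\epsilon)$ for $j>\bar j$. On books that fit the window,*

$$\mathcal GH_l=\mathbf 1\{a>l\}-\phi_l, \tag{3}$$

$$cM\le\max\{H_l,\tilde H_k\},\qquad |H_l|+|\tilde H_k|+B\le CM. \tag{4}$$

**Proof:** If $0<w_0\le\dots\le w_j$, then $0\le v_j\le\theta w_j$, and so $g_j\ge w_j(D_j-\tilde\lambda_j)$. This gives $w_{j+1}\ge w_j$ for $j<N$, and $g_N\ge mw_N>0$. Next, $g_j=w_0D_0-\sum_{i\le j}v_i\tilde\lambda_i$. After rescaling, therefore, $w_0D_0\ge1$ and $g_j=1$ for $j\ge\bar j$. The claims about the weights follow.

Adding sell orders and removing the bid contribute $\sum_{b<i\le l}w_i\lambda_i+\sum_{i\le b}w_i\lambda_i=\sum_{i\le l}w_i\lambda_i$ to $\mathcal GH_l$. Adding buy orders and removing the ask contribute $-\sum_{i<a}v_i\tilde\lambda_i-w_aD_a\mathbf 1\{a\le l\}$. This equals $-w_0D_0$ if $a\le l$, and $1-w_0D_0$ otherwise. Hence (3) holds.

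Write $M=n+\tilde n$ for the two sums defining $M$. Only buy orders at ticks $i\ge\underline j\ge k$ contribute to $B$, which gives the upper bounds in (4). All buy orders lie at or below $b$ and all sell orders above it, so $H_l\ge w_{\max\{b,0\}}(n-\theta\tilde n)$. Thus $H_l\ge cM$ if $n\ge\tilde n$. Otherwise $\tilde H_k\ge cM$ by symmetry. ∎

For a stable flow we call $x=\min\{f_l,\tilde f_k\}$ the *margin* of the window.

**Lemma 2.** *A flow is stable if and only if $\phi_N>0$ and $\tilde\phi_0>0$. For a stable flow and any window, $\phi_l=f_l$, $\tilde\phi_k=\tilde f_k$, and the following hold.*

*(i) $\mathbb Ee^{cxM}\le4/x$. If an extra sell order at a tick $\ge k$, or buy order at a tick $\le l$, is submitted to the stationary book at time $0$, then every finite stopping time $\tau$ satisfies $\mathbb EM(\tau)\le Cx^{-1}\log(2/x+\mathbb E\tau)$.*

*(ii) $T(j),\tilde T(j)\le Cx^{-2}\log(2/x)$ for $k\le j\le l$.*

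*(iii) $\mathbb P(|H_l|\le y)\le C(1+y)f_l$ for all $y\ge0$, and $1/x\le C(1+\mathbb EM)$.*

*For fixed $N$, the functions $R,T,\tilde R,\tilde T$ are continuous on the set of stable flows.*

**Proof:** An integrable difference of two identically distributed variables has mean zero. So in a stationary book $\mathbb E\,\mathcal GF=0$ for every $F$ with bounded jumps. By (3), stability implies $\phi_l=f_l>0$, and likewise $\tilde\phi_k=\tilde f_k>0$.

Conversely, suppose $x=\min\{\phi_l,\tilde\phi_k\}>0$, and let $\eta=c_1x$ for a small constant $c_1$. Jumps and rates are bounded, and $H_l\le0$ when $a>l$. Hence

$$\mathcal Ge^{\eta H_l}\le e^{\eta H_l}\big(\eta\,\mathcal GH_l+C\eta^2\big)\le\eta-\tfrac12\eta x\,e^{\eta H_l}.$$

The function $\Phi=e^{\eta H_l}+e^{\eta\tilde H_k}$ therefore satisfies

$$\mathcal G\Phi\le2\eta-\tfrac12\eta x\,\Phi,\qquad \Phi\ge e^{cxM}. \tag{5}$$

For the window $(0,N)$, Foster's criterion gives stability.

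(i) Starting from the empty book, (5) gives $\mathbb E\Phi(t)\le4/x$ for all $t$. By Fatou's lemma the stationary mean obeys the same bound. An extra order multiplies $\Phi$ by at most $C$. Dynkin's formula and Jensen's inequality now give the claim, through

$$cx\,\mathbb EM(\tau)\le\log\big(\mathbb E\Phi(0)+2\eta\,\mathbb E\tau\big). \tag{6}$$

(ii) Let $\tau$ be the execution time of the extra sell order, and $\tau'=\min\{\tau,t\}$. While the order waits we have $a\le l$. So (3) and (4) give

$$x\,\mathbb E\tau'\le\mathbb EH_l(0)-\mathbb EH_l(\tau')\le C\,\mathbb EM(0)+C\,\mathbb EM(\tau'). \tag{7}$$

By (i), $\mathbb E\tau'\le Cx^{-2}\log(2/x+\mathbb E\tau')$. Solve this inequality and let $t\to\infty$.

(iii) Let $\psi$ be convex with $\psi'(s)=\min\{(s+y+1/m)^+,\,2y+2/m\}$. Suppose $a\le l$ and $|H_l|\le y$. Removal of the ask has rate at least $m$, and moves $H_l$ by $w_a\ge c$ within the interval where $\psi''=1$. By convexity and (3),

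$$\mathcal G\psi(H_l)\ge-(2y+2/m)f_l+c\,\mathbf 1\{a\le l,\ |H_l|\le y\}.$$

Take stationary expectations and add $\mathbb P(a>l)=f_l$ to get the first claim. With $y=2\mathbb E|H_l|$, Markov's inequality and (4) give $1/f_l\le C(1+\mathbb EM)$. The same holds for $\tilde f_k$.

For continuity, let a sequence of flows converge to a stable flow, and use the window $(0,N)$. The weights are continuous in the flow, so the margins are eventually bounded below. By (i) the stationary laws are tight. Every limit point solves the limiting balance equations, so these laws converge. Hence $R(j)$ and $\mathbb E\min\{\tau,t\}$ converge.

It remains to control the tail of $\tau$. By (6) and (7), the mean remaining wait from any book is at most $C'(1+M)$, with $C'$ uniform along the sequence. By (5), $\mathbb EM(t)^2$ is uniformly bounded. The Cauchy–Schwarz inequality gives $\mathbb E(\tau-t)^+=O(\mathbb P(\tau>t)^{1/2})=O(t^{-1/2})$ uniformly, so $T(j)$ converges. ∎

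Since $\phi_j=f_j$, Lemma 1 gives

$$f_j=f_N+\sum_{i>j}\frac{\lambda_i}{\mu(i\epsilon)},\qquad j\ge\bar j. \tag{8}$$

Define

$$\sigma^2=2\sum_i\big(\lambda_i\tilde f_iw_i^2+\tilde\lambda_if_iv_i^2\big). \tag{9}$$

Sell orders enter the book at rate $\sum_i\lambda_i\tilde f_i$ and leave at rate at least $m(1-f_N)$. Hence $c(1-f_N)\le\sigma^2\le C$.

The next result replaces the priority-queue formula on which the one-sided theory rests.

**Theorem 1.** *Consider a stable flow for which the window $(\underline j,\bar j)$ has margin at least $x_0>0$. For every tick $j$ with $j>\bar j$ and $j\ge\underline j$,*

$$\mathbb E\sum_{i\le j}w_iX_i=\frac{\sigma^2}{2f_j}+O\Big(\log\frac2{f_j}\Big),\qquad T(j)=\frac{\sigma^2+O\big(f_j\log(2/f_j)\big)}{2f_{j-1}f_j}.$$

*The implied constants depend only on $x_0$ and the primitives.*

**Proof:** All stationary moments are finite by Lemma 2(i). Each transition adds or removes one order, and at each tick orders enter and leave at the same mean rate. The squared jumps of $H_j$ therefore accumulate at mean rate $\sigma^2-2\sum_{i>j}\lambda_iw_i^2$, which is $\sigma^2+O(f_j)$ by (8). Since $H_j=-B$ when $a>j$, the identity $\mathbb E\,\mathcal G(H_j^2)=0$ reads

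$$2f_j\,\mathbb EH_j=\sigma^2+O(f_j)-2f_j\,\mathbb E[B\mid a>j].$$

By (4) and Lemma 2(i) for the window $(\underline j,\bar j)$, the variable $B$ has a bounded exponential moment. Thus $\mathbb EB=O(1)$, and Jensen's inequality gives $\mathbb E[B\mid a>j]=O(\log(2/f_j))$. We obtain

$$\mathbb EH_j=\frac{\sigma^2}{2f_j}+O\Big(\log\frac2{f_j}\Big), \tag{10}$$

which proves the first formula.

Now submit an extra sell order at $j$, with execution time $\tau$. As $j>\bar j$, every sell order at $j$ joins the book. Let $\hat H$ be $H_j$ with the extra order counted and later arrivals at tick $j$ omitted. Those arrivals cannot leave before $\tau$. Until $\tau$, the drift of $\hat H$ is therefore $-f_j-w_j\lambda_j=-f_{j-1}$, and $\hat H(\tau)=-B(\tau)$.

Lemma 2(ii) for the window $(\underline j,j)$ gives $\mathbb E\tau=O(f_j^{-3})$. Optional stopping then yields

$$f_{j-1}T(j)=\mathbb EH_j+w_j+\mathbb EB(\tau).$$

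By Lemma 2(i) for the window $(\underline j,\bar j)$, we have $\mathbb EB(\tau)=O(\log(2+\mathbb E\tau))=O(\log(2/f_j))$. Substituting (10) completes the proof. ∎

### 2.4 Stationary Equilibrium Outcomes

Call tick $j$ *safe for sellers* if $D_j-\sum_{i\le j}\lambda_i\ge m$, and *safe for buyers* if $\tilde D_j-\sum_{i\ge j}\tilde\lambda_i\ge m$.

**Lemma 3.** *The ticks safe for sellers form a non-empty set $\{0,\dots,j^*\}$, those safe for buyers form a non-empty set $\{\tilde j^*,\dots,N\}$, and $\tilde j^*\le j^*+1$. A flow in which each side uses only its safe ticks is stable. Under any stable flow, $T(j)\le C\tilde f_j$ for $j\le j^*$.*

**Proof:** The two expressions defining safety are monotone in $j$. Their sum is $\mu(j\epsilon)+\tilde\mu(j\epsilon)\ge2m$, so every tick is safe for some side. Tick $0$ is safe for sellers because $D_0-\lambda=\tilde\mu(0)-Z(0)>m$. Likewise $N$ is safe for buyers.

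Let $j\le j^*$, $n=\sum_{i\le j}X_i$ and $S=\sum_{i\le j}\lambda_i$. The count $n$ increases at rate at most $S\mathbf 1\{b<j\}$. When positive, it decreases at rate at least $S+m$. If only safe ticks are used, each side is thus dominated by a stable $M/M/1$ queue, and the flow is stable.

For any stable flow, balancing level crossings gives $\mathbb P(n=r+1)\le\theta\,\mathbb P(n=r,\,b<j)$. Hence $\mathbb P(n=r)\le\theta^r\tilde f_j$ for $r\ge1$. An extra order at $j$ waits only if $b<j$, and then at most until the count reaches zero. So $T(j)\le(\tilde f_j+\mathbb En)/m\le C\tilde f_j$. ∎

Comparison with tick $0$ shows that a seller who responds optimally to a stable flow picks a tick with

$$\kappa\delta(u)T(j)\le C. \tag{11}$$

The next lemma shows that a window cannot be nearly critical unless some traders in it bear large waiting costs.

**Lemma 4.** *Consider strategies with a stable flow, a window $(k,l)$ with margin $x$, and $\Lambda\ge1$. Suppose that $\delta(u)T(j)\le\Lambda$ for almost every seller who picks $j\le l$, and $\tilde\delta(u)\tilde T(j)\le\Lambda$ for almost every buyer who picks $j\ge k$. Then $x\ge c\Lambda^{-C}$.*

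**Proof:** Since $\nu,\tilde\nu<2$, we can fix $s\in(\frac12,1)$ such that $\delta^{-s}$ and $\tilde\delta^{-s}$ are integrable. By Lemma 2(ii), each of these sellers has

$$T(j)\le(\Lambda/\delta(u))^s\big(Cx^{-2}\log(2/x)\big)^{1-s},$$

and similarly for the buyers. Poisson arrivals see the stationary book, so Little's law gives $\mathbb EM=\sum_{j\le l}\lambda_jT(j)+\sum_{j\ge k}\tilde\lambda_j\tilde T(j)$. By Lemma 2(iii),

$$x^{-1}\le C\Lambda^s\big(x^{-2}\log(2/x)\big)^{1-s}.$$

The claim follows because $2(1-s)<1$. ∎

**Theorem 2.** *Under (A1)–(A3), an equilibrium exists for every $N\ge1$ and $\kappa\in(0,1]$.*

**Proof:** The flows form a product of two simplices, on which $\pi=\min\{\phi_N,\tilde\phi_0\}$ is continuous. For a flow $\alpha$, let $\mathcal S(\alpha)$ be the set of flows in which each side uses only ticks that are safe for it under $\alpha$. For stable $\alpha$, let $\mathcal B(\alpha)$ be the set of flows induced by optimal responses to $\alpha$.

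Both correspondences have non-empty compact convex values and closed graphs on their domains. For $\mathcal B$, this holds because payoffs are continuous by Lemma 2, so a weak limit of optimal joint laws of cost and tick is optimal.

Fix $\pi_0>0$. Map $\alpha$ to $\mathcal B(\alpha)$ if $\pi>\pi_0$, to $\mathcal S(\alpha)$ if $\pi<\pi_0$, and to the convex hull of their union if $\pi=\pi_0$. Kakutani's theorem gives a fixed point.

Suppose that it has $\pi\le\pi_0$. It is stable, by Lemma 2 if $\pi=\pi_0$ and by Lemma 3 otherwise. It is induced by strategies under which every choice is safe or optimal. By Lemma 3 and (11), Lemma 4 applies to the window $(0,N)$ with $\Lambda=C/\kappa$. Hence $\pi\ge c\kappa^C$, with constants independent of $\pi_0$.

If we choose $\pi_0$ below this bound, the fixed point must have $\pi>\pi_0$. It is then an equilibrium. ∎

## 3 Exchange with fast arrivals

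From now on we consider an arbitrary equilibrium with $\epsilon\le\kappa$, and we put $\beta=1/(2-\nu)$.

### 3.1 Location of prices

We first show that incentives enforce the hypothesis of Theorem 1.

**Lemma 5.** *The window $(\underline j,\bar j)$ has margin $x\ge c$, and $(\bar j-\underline j)\epsilon\le C\kappa$. Moreover $T(j)\le C/f_j^2$ for every $j$.*

**Proof:** If $\bar j<\underline j$, then $x=1$ and the first two claims are trivial. Assume $\underline j\le\bar j$. We show that

$$(j^*-\underline j)\epsilon\le C\kappa\log(2/x). \tag{12}$$

Let $\underline j<j\le j^*$. Some seller weakly prefers $\underline j$ to $j$, so Lemma 3 gives $R(j)-R(\underline j)\le C_1\kappa\tilde f_j$ for a constant $C_1$. Put $Y_j=R(j)-R(\underline j)+C_1\kappa x$. Since $x\le\tilde f_j$, we have $Y_j\le2C_1\kappa\tilde f_j$. By (1),

$$Y_{j-1}=Y_j-\epsilon\tilde f_j\le Y_j\,e^{-\epsilon/(2C_1\kappa)}.$$

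Iterating between $Y_{j^*}\le2C_1\kappa$ and $Y_{\underline j}=C_1\kappa x$ proves (12).

A buyer who picks $j\ge\underline j$ could instead pick the safe tick $\tilde j^*\le j^*+1$. By (12), this raises her expected payment by at most $C\kappa\log(2/x)$, and her expected wait becomes at most $C$. Thus $\tilde\delta(u)\tilde T(j)\le C\log(2/x)$. The mirror bound holds for sellers who pick $j\le\bar j$.

Lemma 4 now gives $x\ge c(\log(2/x))^{-C}$, and so $x\ge c$. Adding (12) to its mirror image and using $\tilde j^*\le j^*+1$ gives $(\bar j-\underline j)\epsilon\le C\kappa$.

The bound on $T(j)$ follows from Lemma 3 for $j<\underline j$, since such ticks are safe. It follows from Lemma 2(ii) for $\underline j\le j\le\bar j$, and from Theorem 1 for all other ticks. ∎

By (1), $R$ is strictly increasing. If a seller finds $j$ optimal, then $T(j')>T(j)$ for all $j'>j$, and every seller with a larger cost strictly prefers $j$ to such $j'$. Sellers with equal costs can exchange ticks without changing the flow. We may therefore assume that rank $u$ picks the tick $j(u)$ determined by

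$$G_{j(u)}\le u<G_{j(u)-1},\qquad G_j=\frac1\lambda\sum_{i>j}\lambda_i .$$

By right-continuity this tick is optimal for every $u$. The price $p(u)=\epsilon j(u)$ and the expected wait $W(u)=T(j(u))$ are non-increasing.

Put $j_0=\max\{\underline j,\bar j\}$ and $p_0=j_0\epsilon$. By Lemma 5, every sell order has price at least $p_0-C\kappa$.

**Lemma 6.** *For $0<h\le1-p_0$ and $0<u<1$,*

$$\mathbb P(a\epsilon>p_0+h)\le C(\kappa/h)^\beta,\qquad p(u)-p_0\le C\kappa u^{-1/\beta}.$$

**Proof:** Let $j_0\le j<l\le N$. We have $G_j<1$, and $G_j\le Cf_j$ by (8). A seller with rank just above $G_j$ has $\delta(u)\le Cf_j^\nu$ and utility at most $R(j)=j\epsilon$. He does not gain by moving to $l$, where $R(l)=l\epsilon$. By Lemma 5,

$$(l-j)\epsilon\le C\kappa f_j^\nu/f_l^2 .$$

For each integer $r\ge0$, the number of ticks $i\ge j_0$ with $2^{-r-1}<f_i\le2^{-r}$ is therefore at most $C(\kappa/\epsilon)2^{r/\beta}$. Summing over $r$ gives

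$$(j+1-j_0)\epsilon\le C\kappa f_j^{-1/\beta},\qquad j\ge j_0 .$$

For the first claim take $j=\lfloor(p_0+h)/\epsilon\rfloor$. The second is trivial if $j(u)\le j_0$. Otherwise take $j=j(u)-1$ and use $f_j\ge cG_j\ge cu$. ∎

**Theorem 3.** *Assume (A1)–(A3), and take any sequence of equilibria with $\epsilon\le\kappa\to0$. The stationary ask and bid prices converge in probability to the prices $p^*$ and $\tilde p^*$ of (2), and $p_0\to p^*$. The rate of trade between patient buyers and patient sellers converges to $\lambda-\mu(p^*)$.*

**Proof:** Pass to a subsequence along which $p_0\to p'$, $\min\{\underline j,\bar j\}\epsilon\to p''\le p'$, $f_N\to q$ and $\tilde f_0\to\tilde q$, and along which the rate of trade between patient traders tends to $z$.

By Lemma 6, the probability that an ask exists and lies outside a given neighborhood of $p'$ tends to zero. Also $q=0$ unless $p'=1$. The mirror statements hold for the bid. All patient orders are eventually executed, so

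$$\lambda=z+(1-q)\mu(p'),\qquad \tilde\lambda=z+(1-\tilde q)\tilde\mu(p''). \tag{13}$$

Suppose $p''<p'$. By Lemma 5, eventually $\bar j<\underline j$, and so $z=0$. Since $\mu(1)<\lambda$, (13) forces $p'<1$. Hence $q=0$ and $\mu(p')=\lambda$. Likewise $\tilde\mu(p'')=\tilde\lambda$. Then $Z(p')=\tilde\mu(p')-\tilde\mu(p'')>0$ and $Z(p'')=\mu(p')-\mu(p'')<0$. Thus $p''<p_W<p'$, and $(p',p'')=(p^*,\tilde p^*)$.

Suppose $p''=p'$. Then (13) gives $Z(p')=\tilde q\,\tilde\mu(p')-q\,\mu(p')$. If $p'=1$, then $\tilde q=0$ and $Z(1)\le0$, contrary to (A2). Similarly $p'\ne0$. So $q=\tilde q=0$ and $p'=p_W$. Finally $\lambda-\mu(p_W)=z\ge0$, which gives $p^*=\tilde p^*=p_W$.

In both cases $q=\tilde q=0$ and $z=\lambda-\mu(p^*)$. Every subsequential limit is therefore the stated one. ∎

### 3.2 Criticality and power tails

Undercutting prevents sellers deep in the book from bunching at one tick.

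**Lemma 7.** *Along any sequence of equilibria with $\epsilon\le\kappa$, and ticks $j$ with $f_j\to0$, we have $f_{j-1}/f_j\to1$ and $T(j)\sim\sigma^2/(2f_j^2)$.*

**Proof:** By Lemma 5, eventually $j>\bar j$ and $j\ge\underline j$. Also $f_N\to0$, so $\sigma^2\asymp1$. Theorem 1 gives $T(j)\sim\sigma^2/(2f_{j-1}f_j)$.

Suppose that $f_{j-1}\ge(1+\xi)f_j$ along a subsequence, for some $\xi>0$. We may assume that $f_{j-1}$ converges. If its limit is positive, $T(j-1)$ is bounded by Lemma 5. If the limit is zero, Theorem 1 gives $T(j-1)\le(1+o(1))\sigma^2/(2f_{j-1}^2)$. In either case

$$T(j)-T(j-1)\ge \frac{c_\xi}{f_{j-1}f_j},$$

where $c_\xi>0$ may depend on $\xi$.

By (8), $\lambda_j\ge m(f_{j-1}-f_j)\ge c_\xi f_{j-1}$. Some seller at $j$ has rank at least $\lambda_j/(2\lambda)$, and hence $\delta(u)\ge c_\xi f_{j-1}^\nu$. Moving to $j-1$ would cost him at most $\epsilon\le\kappa$ in price. His optimality therefore requires

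$$1\ge c_\xi\, f_{j-1}^{\nu-1}/f_j\ge c_\xi\, f_j^{-\min\{1,\,2-\nu\}}.$$

The right side tends to infinity, a contradiction. ∎

Consider a patient seller arriving in the stationary book. Let $\Delta=p(u)-a\epsilon$ be his relative limit price, the quantity measured by Zovko and Farmer, and let $\tau$ be his execution time. Let $Q(h)$ be the expected number of sell orders with price at most $p_0+h$. With $\sigma^2$ from (9), put

$$K=\frac{\sigma^2\mu(p^*)^2}{2\lambda^2}.$$

**Theorem 4.** *Assume (A1)–(A3), and take any sequence of equilibria with $\epsilon\le\kappa\to0$. Then eventually $K\asymp1$, and the following hold with $\beta=1/(2-\nu)$.*

*(a) The sell side is empty with probability $f_N\asymp\kappa^\beta$.*

*(b) If $h\to0$ and $h/\kappa\to\infty$, then*

$$\mathbb P(\Delta>h)\sim\Big(\frac{2\beta AK\kappa}{h}\Big)^{\beta},\qquad Q(h)\sim\lambda K\Big(\frac{h}{2\beta AK\kappa}\Big)^{\beta}.$$

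*(c) If $t\to\infty$ and $t\kappa^{2\beta}\to0$, then $\mathbb P(\tau>t)\asymp t^{-1/2}$.*

*The mirror statements hold for buyers, with exponent $1/(2-\tilde\nu)$.*

**Proof:** (a) Since $p_0\to p^*<1$, Lemma 6 gives $f_N\le C\kappa^\beta$. In particular $K\asymp1$.

Let $u\to0$ and $j=j(u)$. If $j\le\bar j$, then $G_{\bar j}\le u$, and (8) would give $f_{\bar j}\le f_N+Cu\to0$, contrary to Lemma 5. So eventually $j>\bar j$, and by (8) and Lemma 7,

$$f_j\le f_N+Cu,\qquad f_{j-1}\sim f_j,\qquad W(u)\sim\frac{\sigma^2}{2f_j^2}. \tag{14}$$

Take $u=f_N$. Then $W(u)\ge c/f_N^2$, and (11) gives $\kappa f_N^{\nu-2}\le C$. Thus $f_N\ge c\kappa^\beta$.

(b) *Waiting times.* Let $u\to0$ with $u/\kappa^\beta\to\infty$, and put $j=j(u)$ and $\rho=\lambda/\mu(p^*)$. By Lemma 6, $j\epsilon\to p^*$. By the same lemma, for fixed $\xi>0$ the term $f_N$ and the prices above $p^*+\xi$ contribute $O(\kappa^\beta)=o(u)$ to (8). Since $\mu$ is continuous and $G_j\le u<G_{j-1}$, it follows that

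$$f_j\le(\rho+o(1))u,\qquad f_{j-1}\ge(\rho-o(1))u .$$

With (14) we obtain

$$f_j\sim f_{j-1}\sim\rho u,\qquad W(u)\sim K/u^2. \tag{15}$$

This holds along every such sequence. Hence for each $\xi>0$ there is $u_1>0$ such that $u^2W(u)/K$ and $\delta(u)/(Au^\nu)$ are within $\xi$ of $1$ whenever $\kappa^\beta/u_1\le u\le u_1$.

*Prices.* Fix $r\in(1,2)$, and then $\xi$ and a small $u_1$. Sellers in this range of ranks post above $\bar j$, so they receive their posted prices. Ranks $u$ and $ru$ do not wish to imitate each other, so

$$\kappa\delta(u)\big(W(u)-W(ru)\big)\le p(u)-p(ru)\le\kappa\delta(ru)\big(W(u)-W(ru)\big).$$

When both ranks are in the range, this gives

$$1-r^{-2}-C\xi\le\frac{p(u)-p(ru)}{\kappa AKu^{\nu-2}}\le r^\nu(1-r^{-2})+C\xi .$$

Sum these increments along $u,ru,r^2u,\dots$, stopping at the last term $u'\le u_1$. By Lemmas 5 and 6, $|p(u')-p_0|\le C\kappa u_1^{\nu-2}=o(\kappa u^{\nu-2})$. Letting $\xi\to0$, we find that all limit points of $(p(u)-p_0)/(\kappa AKu^{\nu-2})$ lie between

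$$\frac{1-r^{-2}}{1-r^{\nu-2}}\qquad\text{and}\qquad r^\nu\,\frac{1-r^{-2}}{1-r^{\nu-2}}.$$

Both bounds tend to $2\beta$ as $r\downarrow1$. Therefore

$$p(u)-p_0\sim2\beta AK\kappa\,u^{-1/\beta}. \tag{16}$$

*Tail and depth.* Let $G(h)$ be the fraction of sellers who post above $p_0+h$, and let $u_h=(2\beta AK\kappa/h)^\beta$. Then $u_h\to0$ and $u_h/\kappa^\beta\to\infty$. Applying (16) at $(1\pm\xi)u_h$ and using monotonicity gives $G(h)\sim u_h$.

A seller's rank is independent of the book he finds, so

$$G\big(h+\sqrt{\kappa h}\big)\,\mathbb P\big(a\epsilon\le p_0+\sqrt{\kappa h}\big)\le\mathbb P(\Delta>h)\le G(h-C\kappa).$$

The probability on the left tends to one by Lemma 6. Hence $\mathbb P(\Delta>h)\sim u_h$.

Little's law gives $Q(h)=\lambda\int_{G(h)}^1W(u)\,du$. Since $W$ is non-increasing, the ranks above $u_1$ contribute a bounded amount. The uniform form of (15) then gives $Q(h)\sim\lambda K/u_h$.

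(c) By (15) and monotonicity, $W(u)\le C/u^2$ for $u\ge t^{-1/2}$. Markov's inequality gives

$$\mathbb P(\tau>t)\le t^{-1/2}+\int_{t^{-1/2}}^1\frac{W(u)}t\,du\le Ct^{-1/2}.$$

For the lower bound, fix a large $L$ and then a small $\xi$. Let $\xi t^{-1/2}\le u\le2\xi t^{-1/2}$ and $j=j(u)$. By (15), $f_j\le f_{j-1}\le C\xi t^{-1/2}$. We have $H_j\ge-B$ and $\mathbb EB\le C$, so Lemma 2(iii) gives

$$\mathbb P\big(H_j\le L\sqrt t\big)\le CL\xi+o(1).$$

The process $\hat H$ from the proof of Theorem 1 starts above $H_j$ and is non-positive at execution. Until then it is a martingale with variance rate at most $C$, plus the drift $-f_{j-1}$. Over a time $t$ the drift contributes at most $C\xi\sqrt t\le L\sqrt t/2$. By Doob's inequality,

$$\mathbb P(\tau\le t\mid u)\le CL\xi+C/L^2+o(1)\le\tfrac12 .$$

Integrating over these ranks gives $\mathbb P(\tau>t)\ge\frac12\xi t^{-1/2}$. ∎

### 3.3 Summary of fast markets

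We record four consequences for the regime of Theorem 4.

(a) A power tail does not require heterogeneous traders. Identical traders give $\beta=1/2$, and a cost density that is positive and continuous at zero gives $\beta=1$. The Paris and London exponents correspond to $\nu=1/3$ and $\nu=4/3$.

(b) Two predictions hold for every $\nu$. The execution time has tail exponent $1/2$, and the product $Q(h)\,\mathbb P(\Delta>h)$ is asymptotically independent of $h$.

(c) If $\lambda<\mu(p_W)$, then eventually $\bar j<\underline j$, and the sell side evolves as the one-sided exchange with elastic demand. In this case $\sigma^2=2\sum_i\lambda_i/\mu(i\epsilon)^2\to2/\lambda$, so $K\to1/\lambda$. Theorem 4(b) then reproduces the tail of formula (21) of Iyengar and Kumar, including its constant. The critical formula they derived is thus the limit of an open set of elastic markets.

(d) If $\lambda>\mu(p_W)$, the two sides of the book remain dependent as $\kappa\to0$. Luckock (2003) conjectured that rational, well-informed traders would make them independent. This fails here, if being well informed means knowing the stationary law.

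To see this, note that patient traders meet at a rate $z\ge c$, by Theorem 3. By symmetry, suppose that $\sum_i\lambda_i\mathbb P(b\ge i)\ge z/2$. Let $j$ be the first tick with $\sum_{i\le j}\lambda_i\ge z/4$. Then $\lambda\mathbb P(b\ge j)\ge z/4$. Flow balance and Lemma 5 give $D_0\mathbb P(a\le j)\ge\sum_{i\le j}\lambda_i\tilde f_i\ge cz$. So the disjoint events $\{b\ge j\}$ and $\{a\le j\}$ both have probability at least $c$.

## 4 Conclusion and Extensions

Under (A1)–(A3) and with a fine tick, the trade-off between price and waiting drives a fast two-sided book to criticality. It determines the limiting quotes and the tail exponents, and these are the same in every stationary equilibrium. We have not proved that the equilibrium is unique, or that the prefactor $K$ converges when the two flows overlap.

Three extensions need further ideas.

(a) Traders who observe the quotes or the whole book generate a state-dependent flow, for which the drift identity (3) no longer holds.

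(b) Cancellations would add a time scale that should truncate the power laws.

(c) Lemma 4 uses $\nu<2$ and Lemma 5 uses $\epsilon\le\kappa$. More patient populations and coarser grids may behave differently.

## References

Bouchaud, J.-P., Mézard, M., and Potters, M. (2002). Statistical properties of stock order books: empirical results and models. *Quantitative Finance* 2.

Foucault, T., Kadan, O., and Kandel, E. (2005). Limit order book as a market for liquidity. *Review of Financial Studies* 18.

Glazer, A. and Hassin, R. (1986). Stable priority purchasing in queues. *Operations Research Letters* 4.

Grinstein, G. and Linsker, R. (2006). Biased diffusion and universality in model queues. *Physical Review Letters* 97.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14.

Iyengar, G. and Kumar, A. (2006). An equilibrium model for matching impatient demand and patient supply over time. arXiv:cs/0612065.

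Kelly, F. and Yudovina, E. (2018). A Markov model of a limit order book: thresholds, recurrence, and trading strategies. *Mathematics of Operations Research* 43.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49.

Lillo, F. (2007). Limit order placement as an utility maximization problem and the origin of power law distribution of limit order prices. *European Physical Journal B* 55.

Luckock, H. (2003). A steady-state model of the continuous double auction. *Quantitative Finance* 3.

Lui, F. T. (1985). An equilibrium queuing model of bribery. *Journal of Political Economy* 93.

Maglaras, C. and Zeevi, A. (2003). Pricing and capacity sizing for systems with shared resources: approximate solutions and scaling relations. *Management Science* 49.

Peržina, V. and Swart, J. M. (2018). How much market making does a market need? arXiv:1612.00981.

Roşu, I. (2009). A dynamic model of the limit order book. *Review of Financial Studies* 22.

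Stigler, G. J. (1964). Public regulation of the securities markets. *Journal of Business* 37.

Swart, J. M. (2018). Rigorous results for the Stigler–Luckock model for the evolution of an order book. *Annals of Applied Probability* 28.

Zovko, I. and Farmer, J. D. (2002). The power of patience: a behavioral regularity in limit order placement. *Quantitative Finance* 2.
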